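# Existence of Semi-algebraic Invariants for Polynomial Dynamical Systems Is Robust Safety after a Blow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is decidable whether a given semi-algebraic set is an invariant of a polynomial dynamical system. However, a safe system need not have any semi-algebraic invariant (SAI) that proves it safe. We determine which systems have one. For arbitrary semi-algebraic initial and unsafe sets in a bounded semi-algebraic domain, such an SAI exists if and only if the system becomes robustly safe after blowing up finitely many ideals that are closed under the Lie derivative. Robustness is meant with respect to switches between trajectories that run side by side for a time $\delta$ at distance at most a fixed power of $\delta$. Unbounded domains reduce to bounded ones by compactification. The same criterion holds for hybrid systems with bounded domains and arbitrary semi-algebraic jumps, provided every cycle of jumps forces the state to flow a distance bounded away from zero. We also obtain an interpolation theorem. For a bounded initial set and a finite horizon on which the solutions from its closure exist, an SAI proves safety as soon as some semi-algebraic set, inductive or not, separates the reachable states from the states that lead to failure.

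## 1. Introduction

The deductive way to show that a hybrid system is safe is to exhibit an invariant: a set that contains the initial states, excludes the unsafe ones, and is preserved by flows and jumps. For polynomial systems the natural candidates are semi-algebraic sets, because all of these conditions can then be checked mechanically.

### 1.1 Motivation

Liu, Zhan and Zhao [8] proved that invariance of an arbitrary semi-algebraic set is decidable. Their method is *relatively* complete: it finds an SAI of a prescribed shape whenever there is one. Running through all shapes therefore finds a proof of safety exactly when some SAI provides one. This leaves open which safety problems those are.

Two mechanisms are known to produce SAIs. One is algebraic. An invariant variety can never be entered or left, however close a trajectory comes to it. The other is topological. If safety survives small disturbances, there is room to approximate the reachable set by a polynomial inequality. Invariant generators such as Pegasus [18] combine the two.

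Neither mechanism appears to account for a general SAI. Its boundary may contain some trajectories, touch others to high order and be crossed by the rest. The set itself need be neither open nor closed. We show that the two mechanisms nevertheless account for everything, once they are combined in the right way. One must record the *direction* from which a state approaches an invariant variety, and measure disturbances in a metric that sees this direction.

### 1.2 Related Work

The checking problem is treated in [8], and further in [5, 6, 12]. The ideal generated by the Lie derivatives of a polynomial is central to all of these works.

Existence has been studied through converse theorems for barrier certificates [13], notably by Prajna and Rantzer [14], Wisniewski and Sloth [20], Ratschan [17] and Jun Liu [9]. Fränzle [4] and Ratschan [16] showed that robustly safe hybrid systems can be verified. Platzer and Qian [10, 11] proved completeness theorems for bounded horizons, and [11] allows the initial set to touch the unsafe set. These results give sufficient conditions for a proof to exist. For linear systems with one initial point, Almagor, Kelmendi, Ouaknine and Worrell [1] decide the existence of an SAI, assuming Schanuel's conjecture. We know of no earlier necessary and sufficient condition for general polynomial systems.

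Several of our ingredients are borrowed. Pseudo-orbits go back to Conley [3], and covering by finitely many small boxes is the idea behind [4]. Sign conditions on successive derivatives come from Thom's lemma [2] and were used for abstraction by Tiwari [19]. Enclosures by Taylor polynomials are standard in validated integration. It is classical that a vector field lifts to the blow-up of an invariant ideal.

### 1.3 Our Contribution

We prove the following.

1. A polynomial system with a bounded domain has an SAI proving safety if and only if it is robustly safe in some blow-up (Theorem 10). The initial set, the unsafe set and the domain are otherwise arbitrary semi-algebraic sets, and time is unbounded.
2. If the bounded domain is invariant, and the initial and unsafe sets have disjoint closures, then every such SAI can be replaced by one strict polynomial barrier certificate in a blow-up (Theorem 11).
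3. For a finite horizon and a bounded initial set, with the solutions from its closure existing throughout, a semi-algebraic separator can always be replaced by an inductive one (Corollary 13).
4. The criterion of item 1 holds for hybrid systems with bounded domains that are structurally non-Zeno (Theorem 15). The jumps may be discontinuous and nondeterministic, and they need not respect the blow-ups.

The criterion can be used both to prove and to refute the existence of an SAI. It is not a decision procedure, since we give no bound on the ideals that must be blown up.

### 1.4 Paper Organization

Section 2 fixes notation, and Section 3 defines blow-ups and robust safety. Section 4 proves the results on which everything else rests. Section 5 applies them to a single mode and Section 6 to hybrid systems. Section 7 works out two examples, and Section 8 concludes.

## 2. Preliminaries

### 2.1 PDS and SAI

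Polynomials have real coefficients, and $|\cdot|$ is the Euclidean norm. We use freely the closure of semi-algebraic sets under first-order definitions [2].

A *polynomial dynamical system* (PDS) is a triple $(H,f,\Xi)$. Here $f$ is a polynomial vector field on $\mathbb R^n$, and $\Xi\subseteq H\subseteq\mathbb R^n$ are semi-algebraic sets, the initial set and the domain. We write $\varphi_t$ for the local flow of $f$. An *$H$-arc* is a solution $\gamma:[a,b]\to H$ of $\dot x=f(x)$, where $a\le b$. A set is *closed under $H$-arcs* if every $H$-arc that starts in it stays in it.

**Definition 1 (SAI [8]).** An SAI of $(H,f,\Xi)$ is a semi-algebraic set $P\supseteq\Xi$ that is closed under $H$-arcs. It *avoids* a set $U$ if $P\cap U=\emptyset$.

The unsafe set $U$ is always a semi-algebraic subset of $H$. If $P$ is an SAI, so is $P\cap H$.

We shall mostly assume that $H$ is bounded. For a PDS this loses nothing. Indeed, the map
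$$x\mapsto\omega=(\omega_0,\omega')=\frac{(1,x)}{\sqrt{1+|x|^2}}$$
is a semi-algebraic bijection from $\mathbb R^n$ onto an open hemisphere. Take $e\ge\max(1,\deg f)$ and put $g(\omega)=(0,\omega_0^ef(\omega'/\omega_0))$. Up to a positive factor, the map carries $f$ to the polynomial field $g-\langle\omega,g\rangle\omega$, which leaves the hemisphere invariant. The SAIs of the two systems therefore correspond to each other.

### 2.2 Lie Derivatives and Inward Sets

Let $Lp=\langle\nabla p,f\rangle$. For $S\subseteq\mathbb R^n$ put
$$\mathrm{In}(S)=\{x:\varphi_t(x)\in S\text{ for all small }t>0\},$$
$$\mathrm{IvIn}(S)=\{x:\varphi_{-t}(x)\in S\text{ for all small }t>0\}.$$
We need two facts from [8]. They hold for real coefficients, which can be treated as additional constant variables.

* **(F1)** For every polynomial $p$ there is $m_p\ge0$ with $L^{m_p+1}p\in\langle p,Lp,\dots,L^{m_p}p\rangle$.
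* **(F2)** If $S$ is semi-algebraic, so are $\mathrm{In}(S)$ and $\mathrm{IvIn}(S)$.

## 3. Blow-ups and Robust Safety

### 3.1 Blow-ups

A tuple $v$ of polynomials is *invariant* if $Lv=Av$ for some polynomial matrix $A$. Equivalently, its entries generate an ideal closed under $L$. By (F1), every polynomial $p$ gives an invariant tuple
$$v_p=(p,Lp,\dots,L^{m_p}p).$$
Along a solution $\gamma$, the vector $w=v\circ\gamma$ satisfies $\dot w=A(\gamma)w$. Hence it vanishes either identically or nowhere. Define
$$\sigma_v(x)=\begin{cases}v(x)/|v(x)|&\text{if }v(x)\ne0,\\0&\text{if }v(x)=0.\end{cases}$$
In both cases $\sigma=\sigma_v\circ\gamma$ satisfies the polynomial equation
$$\dot\sigma=A(\gamma)\sigma-\langle\sigma,A(\gamma)\sigma\rangle\sigma.\tag{1}$$

**Definition 2 (Blow-up).** A *blow-up* is a finite set $\mathcal V$ of invariant tuples. The *lift* of a point, and the distance between two points, are
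$$\hat x=\big(x,(\sigma_v(x))_{v\in\mathcal V}\big),\qquad d(x,y)=|\hat x-\hat y|.$$
The *lifted field* $F$ consists of $f$ and one equation (1) for each $v\in\mathcal V$.

The map $x\mapsto\hat x$ is semi-algebraic, and it takes solutions of $f$ to solutions of $F$. It is usually discontinuous. For $\mathcal V=\emptyset$ the distance $d$ is Euclidean. If $d(x,y)<1$, then each $v\in\mathcal V$ vanishes at both points or at neither.

Let $K$ be a closed ball. Its lift lies in the compact convex set $\hat K$, the product of $K$ with closed unit balls, and $F$ is $\Lambda$-Lipschitz on $\hat K$ for some $\Lambda$. So two solutions that stay in $K$ between times $s$ and $t$ satisfy
$$d(\gamma(t),\eta(t))\le e^{\Lambda|t-s|}\,d(\gamma(s),\eta(s)).\tag{2}$$

### 3.2 Relays

Our perturbed trajectories resemble a relay race. The state may be handed from one true trajectory to another while the two run side by side.

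**Definition 3 (Relay).** Fix a bounded domain $H$, a blow-up $\mathcal V$ and an integer $N\ge1$. An *$N$-relay* of duration $T\ge0$ consists of

* $r\ge0$ *windows* $[a_i,b_i]$ of lengths $\delta_i\le\frac12$, where $0\le a_1<b_1\le a_2<\dots\le a_r<b_r\le T$, and
* $H$-arcs $\gamma_i:[a_i,b_{i+1}]\to H$ for $0\le i\le r$, where $a_0=0$ and $b_{r+1}=T$,

such that
$$d(\gamma_{i-1}(t),\gamma_i(t))\le\delta_i^{\,N}\qquad(t\in[a_i,b_i],\ 1\le i\le r).$$
It leads from $\gamma_0(0)$ to $\gamma_r(T)$. We write $\mathrm{Rel}_N(Y)$ for the set of points to which an $N$-relay leads from $Y$. The PDS is *robustly safe in $\mathcal V$*, with respect to $U$, if $\mathrm{Rel}_N(\Xi)\cap U=\emptyset$ for some $N$.

**Remarks.**

1. Every $H$-arc is a relay, and relays can be concatenated. Increasing $N$ or enlarging $\mathcal V$ can only remove relays.
2. With windows of a fixed length, relays are a form of Conley's pseudo-orbits. Short windows matter because $\Xi$ may touch $U$ and $H$ may be thin. Requiring both arcs to lie in $H$ throughout a window keeps a relay from jumping over a wall in the domain.
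3. Robust safety depends only on the *ideals* generated by the tuples. If $v$ and $v'$ generate the same ideal, then $v'=Qv$ for a polynomial matrix $Q$, and $|v'|$ and $|v|$ are comparable on $H$. Thus $\sigma_{v'}=Q\sigma_v/|Q\sigma_v|$ off their common zero set, with a denominator bounded below. By symmetry, the two distances agree up to a constant factor on $H$. Such a factor is absorbed by increasing $N$, since $\delta_i\le\frac12$.
4. For the same reason, a tuple that is identically zero, or has no zero in $\overline H$, can be dropped from $\mathcal V$. Its map $\sigma_v$ is Lipschitz on $\overline H$.

## 4. Fundamental Results

We first show that every SAI tolerates relays in a suitable blow-up. We then show that relays leave enough room to build an SAI.

### 4.1 Invariants Tolerate Relays

The first theorem is a quantitative form of the Rank Theorem of [8].

**Theorem 4 (Window Theorem).** Let $K\subseteq\mathbb R^n$ be compact, let $\mathcal P$ be a finite set of polynomials, and let $\mathcal V$ contain $v_p$ for every $p\in\mathcal P$. There are $c>0$ and $m\ge0$ with the following property. For every solution $\gamma:I\to K$ on an interval of length $\delta\in(0,1]$, there is $t\in I$ such that
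$$d(y,\gamma(t))<c\,\delta^m\quad\Longrightarrow\quad\operatorname{sign}p(y)=\operatorname{sign}p(\gamma(t))\ \text{ for all }p\in\mathcal P.$$

*Proof.* Let $m=\max_pm_p$ and $\kappa=1/(2\sqrt{m+1})$. By Gronwall's inequality there is $\tau_0\in(0,1]$ such that, for every solution in $K$ and every $p\in\mathcal P$, the vector $w=v_p\circ\gamma$ satisfies
$$|w(t)-w(t_0)|\le\kappa|w(t_0)|\qquad(|t-t_0|\le\tau_0).$$

Suppose $w\neq0$. Take an interval $J\subseteq I$ of length $\ell\le\tau_0$ and a point $t_0\in J$. Some coordinate satisfies $|w_j(t_0)|\ge2\kappa|w(t_0)|$. Hence, on $J$,
$$|(p\circ\gamma)^{(j)}|\ge\kappa|w(t_0)|,\qquad|w|\le2|w(t_0)|.$$
If $|h'|\ge\lambda>0$ on an interval of length $\ell$, then $|h|\ge\lambda\ell/4$ on its first or its last quarter. Apply this $j$ times. We obtain a subinterval of $J$, of length at least $\ell/4^m$, on which $|p|/|v_p|\ge c_1\ell^m$ along $\gamma$. The constant $c_1>0$ depends only on $m$.

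Start with an interval of length $\tau_0\delta$, and treat in turn each $p$ with $v_p\circ\gamma\ne0$. This gives a time $t$ at which $|p|/|v_p|\ge c\delta^m$ for all these $p$, with $c\in(0,1]$ independent of $\gamma$ and $\delta$.

Now let $d(y,\gamma(t))<c\delta^m$. The quotient $p/|v_p|$ is a coordinate of the lift, so each of these $p$ has the same sign at $y$ as at $\gamma(t)$. For the remaining $p$ we have $v_p(\gamma(t))=0$. Then $v_p(y)=0$, because the distance is less than $1$. ∎

**Theorem 5 (Stability Theorem).** Let $H$ be bounded, and let $P$ be a semi-algebraic set closed under $H$-arcs. Then there are a blow-up and an $N$ for which $\mathrm{Rel}_N(P)\subseteq P$.

*Proof.* Let $P$ be defined by sign conditions on $\mathcal P$, and put $\mathcal V=\{v_p:p\in\mathcal P\}$. Apply Theorem 4 with $K=\overline H$, and choose $N$ so that $\delta^N<c\delta^m$ for $0<\delta\le\frac12$.

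Consider an $N$-relay starting in $P$. Its first arc lies in $P$. If $\gamma_{i-1}$ lies in $P$ throughout the $i$-th window, then Theorem 4 gives a time in that window at which $\gamma_i$ is in $P$. From then on $\gamma_i$ stays in $P$, in particular throughout the next window. The claim follows by induction. ∎

### 4.2 Relays Leave Room for Invariants

For a relation $W$, write $W(Y)=\{y:(x,y)\in W\text{ for some }x\in Y\}$.

**Theorem 6 (Approximation Theorem).** Let $H$ be a bounded semi-algebraic set, $\mathcal V$ a blow-up, $N\ge1$ and $\varepsilon>0$. There are a reflexive semi-algebraic relation $W$ on $H$ and finitely many semi-algebraic subsets of $H$, called *boxes*, with the following properties.

1. If $(x,y)\in W$, then $|x-y|<\varepsilon$ and an $N$-relay leads from $x$ to $y$.
2. If $Y\subseteq H$ contains every box that is contained in $\mathrm{Rel}_N(Y)$, then $W(Y)$ is closed under $H$-arcs.

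The difficulty is that no fixed accuracy suffices near the boundary of $H$, or where $\Xi$ touches $U$. We cut trajectories where a Lie derivative changes sign, and approximate each piece with an error that is small relative to its own duration. This takes three lemmas.

Let $H$ be defined by sign conditions on a finite set $\mathcal P$. If the theorem holds for a larger blow-up, it holds for $\mathcal V$. So we assume that $v_p\in\mathcal V$ for all $p\in\mathcal P$. Put
$$m=\max_{p\in\mathcal P}m_p,\qquad\kappa=\frac1{2\sqrt{m+1}},$$
and fix an integer $k>\max(m,N)$. Let $K$ be a closed ball containing the $1$-neighbourhood of $H$.

The number $\tau\in(0,1]$ will be decreased finitely many times. To begin with, it is so small that solutions starting in $H$ stay in $K$ for $|t|\le\tau$. The letters $C$ and $c$ denote positive constants that may depend on the data just fixed, but not on $\tau$ or on the points considered.

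Let $E(z,t)$ be the Taylor polynomial of order $k$ in $t$ of the solution of $F$ starting at $z$. It is a polynomial in $(z,t)$. For $t\ge0$ write
$$x\to_ty\quad\text{if}\quad|\hat y-E(\hat x,t)|\le t^k.$$
This relation is semi-algebraic in $(x,t,y)$.

**Lemma 7.** If $\tau$ is small enough, the following hold for $x,y,z\in H$ and $s,t\ge0$ with $s+t\le\tau$.

* (a) $x\to_t\varphi_t(x)$.
* (b) If $x\to_ty$, then $|x-y|\le Ct$, and $d(\varphi_u(x),\varphi_{u-t}(y))\le Ct^k$ for $0\le u\le t$.
* (c) If $x\to_ty$ and $y\to_sz$, then $x\to_{s+t}z$.

*Proof.* The Taylor remainder is at most $Ct^{k+1}$. This gives (a) and, together with (2), also (b).

For (c), consider the polynomial map $E(E(\cdot,t),s)-E(\cdot,s+t)$. It vanishes for $s=0$ and for $t=0$. It also vanishes to order $k+1$ in $(s,t)$, because both terms agree with the flow of $F$ up to order $k$. On $\hat K$ it is therefore at most $Cst(s+t)^{k-1}$. Moreover $E(\cdot,s)$ is $(1+Cs)$-Lipschitz on the bounded set in question. Hence
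$$|\hat z-E(\hat x,s+t)|\le s^k+(1+Cs)t^k+Cst(s+t)^{k-1}\le s^k+t^k+2C\tau\,st(s+t)^{k-2}.$$
Comparing binomial coefficients gives $(s+t)^k\ge s^k+t^k+st(s+t)^{k-2}$. So (c) holds once $2C\tau\le1$. ∎

A *cell* is a set defined by choosing, for each $p\in\mathcal P$, one of the following conditions:

* $v_p=0$; or
* $\epsilon_iL^ip>0$ for $0\le i<j$ and $\epsilon_jL^jp>\kappa|v_p|$, for a chosen $j\le m_p$ and chosen signs $\epsilon_0,\dots,\epsilon_j\in\{\pm1\}$.

Cells are semi-algebraic and may overlap. Let $M$ be their number. Each $p\in\mathcal P$ has constant sign on a cell, so a cell that meets $H$ is contained in $H$.

Every point $x$ lies in $\mathrm{In}(\Gamma)$ for some cell $\Gamma$, and in $\mathrm{IvIn}(\Gamma')$ for some cell $\Gamma'$. Indeed, if $v_p(x)\neq0$, choose $j$ with $|L^jp(x)|\ge2\kappa|v_p(x)|$. For $i\le j$, the function $L^ip(\varphi_t(x))$ is analytic and not identically zero. It therefore has a constant nonzero sign on each side of $t=0$.

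The next lemma is a version of Thom's lemma that tolerates one small switch.

**Lemma 8.** If $\tau$ is small enough, the following holds. Let $\Gamma\subseteq H$ be a cell, and let
$$x\in H\cap\mathrm{In}(\Gamma),\qquad y\in H\cap\mathrm{IvIn}(\Gamma),\qquad x\to_ty,\qquad0<t\le\tau.$$
Put $\gamma(s)=\varphi_s(x)$ and $\eta(s)=\varphi_{s-t}(y)$. Then:

* (a) $\gamma|_{[0,2t/3]}$ and $\eta|_{[t/3,t]}$ are $H$-arcs.
* (b) If $s\in[t/3,2t/3]$ and $d(z,\eta(s))<ct^m$, then $z\in H$.

*Proof.* The endpoints $x$ and $y$ lie in $H$ by assumption. For all other points in (a) and (b), it suffices to show that each $p\in\mathcal P$ has the sign that it has on $\Gamma$.

If $v_p=0$ on $\Gamma$, then $v_p$ vanishes along $\gamma$ and $\eta$. It also vanishes at $z$, provided $c\le1$.

Otherwise let $j,\epsilon_0,\dots,\epsilon_j$ be the choices made for $p$ in the definition of $\Gamma$. Put
$$g(s)=\frac{v_p(\gamma(s))}{|v_p(\gamma(0))|},\qquad h(s)=\frac{v_p(\eta(s))}{|v_p(\eta(0))|}.$$
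These vectors solve $\dot g=A(\gamma)g$ and $\dot h=A(\eta)h$. By Lemma 7(b), their initial values and their coefficient matrices differ by at most $Ct^k$. Hence
$$|g-h|\le Ct^k\quad\text{on }[0,t].\tag{3}$$
Their coordinates satisfy $\dot g_{i-1}=g_i$ and $\dot h_{i-1}=h_i$. The assumptions on $x$ and $y$ give $\epsilon_ig_i(0)\ge0$ and $\epsilon_ih_i(t)\ge0$ for $i\le j$.

Let $u_i=\dfrac{j+1-i}{3(j+1)}\,t$, so that $0<u_j<\dots<u_0=t/3$. We prove the following by downward induction on $i$:
$$\begin{gathered}\epsilon_ig_i>0\ \text{ on }(0,t-u_i],\qquad\epsilon_ih_i>0\ \text{ on }[u_i,t),\\ \epsilon_ig_i,\ \epsilon_ih_i\ \ge\ c\,t^{j-i}\ \text{ on }[u_i,t-u_i].\end{gathered}\tag{4}$$

For $i=j$ we have $\epsilon_jg_j(0)\ge\kappa$ and $|g(s)-g(0)|\le C\tau$. By (3), both functions are at least $\kappa/2$ on $[0,t]$ when $\tau$ is small.

Assume (4) for some $i\ge1$, and put $\tilde g=\epsilon_{i-1}g_{i-1}$ and $\tilde h=\epsilon_{i-1}h_{i-1}$.

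*Case $\epsilon_{i-1}=\epsilon_i$.* The function $\tilde g$ is strictly increasing on $[0,t-u_i]$, and $\tilde g(0)\ge0$. So it is positive on $(0,t-u_i]$. Integrating its derivative over $[u_i,u_{i-1}]$ shows that $\tilde g\ge c't^{j-i+1}$ on $[u_{i-1},t-u_{i-1}]$, for a constant $c'>0$. Since $k>m\ge j-i+1$, estimate (3) gives half of this bound for $\tilde h$ on the same interval. Finally, $\tilde h$ is increasing on $[u_i,t]$, so it is positive on $[u_{i-1},t)$.

*Case $\epsilon_{i-1}=-\epsilon_i$.* Now $\tilde h$ is strictly decreasing on $[u_i,t]$, and $\tilde h(t)\ge0$. The same argument applies with time reversed and the two functions exchanged.

This proves (4). For $i=0$ it gives (a). It also gives $\epsilon_0p/|v_p|\ge ct^m$ along $\eta$ on $[t/3,2t/3]$, because $|h|\le2$ for small $\tau$. This proves (b). ∎

Call a triple $(x,t,y)$ as in Lemma 8 a *step* of duration $t$ through $\Gamma$. By Lemma 7(b) and $k>N$, we may decrease $\tau$ so that every step satisfies
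$$d(\gamma(s),\eta(s))\le\tfrac12(t/3)^N\qquad(0\le s\le t).\tag{5}$$
Then every step yields an $N$-relay from $x$ to $y$, with the single window $[t/3,2t/3]$.

A *walk* is a finite sequence of consecutive steps of total duration at most $\tau$. We allow the empty walk at any point of $H$.

**Lemma 9.**

* (a) Every $H$-arc of duration at most $\tau$ can be cut into a walk with the same endpoints and duration.
* (b) Every walk can be replaced by a walk of at most $M$ steps with the same endpoints and duration.

*Proof.* (a) Every time in the arc's interval has a left and a right open neighbourhood on each of which the solution lies in a cell. By compactness, finitely many points cut the interval into open pieces, each of which is mapped into one cell. These cells meet $H$, so they lie in $H$. By Lemma 7(a), each piece gives a step.

(b) Suppose that two steps go through the same cell. By Lemma 7(c), they merge with all the steps between them into one step through that cell. Repeat until no cell occurs twice. ∎

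*Proof of Theorem 6.* Let $W$ be the set of pairs joined by a walk. It is reflexive. It is semi-algebraic by (F2) and Lemma 9(b). Every walk gives an $N$-relay. By Lemma 7, its endpoints are at distance at most $C\tau$, which is less than $\varepsilon$ for small $\tau$. This proves property 1, and $\tau$ is now fixed.

The lift of $H$ is bounded. Taking preimages of small cubes, we cover $H$ by finitely many semi-algebraic boxes of $d$-diameter at most $\rho$. We choose $\rho>0$ so that
$$e^{\Lambda}\rho<c\,(\tau/M)^m,\qquad e^{\Lambda}\rho\le\tfrac12\big(\tau/(3M)\big)^N,\tag{6}$$
where $c$ is the constant of Lemma 8(b).

Let $Y$ be as in property 2.

*Claim.* If a walk of duration exactly $\tau$ leads from $Y$ to a point $y^*$, then so does a walk of duration at most $\tau-2\tau/(3M)$.

By Lemma 9(b), we may assume that the walk has a step $(x,t,y)$ with $t\ge\tau/M$. The earlier steps show that $x\in\mathrm{Rel}_N(Y)$. Let $\gamma$ and $\eta$ be as in Lemma 8, and take a box containing $z_0=\eta(2t/3)$.

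For any $z$ in this box, put $\zeta(s)=\varphi_{s-2t/3}(z)$ for $s\in[t/3,2t/3]$. By (2), $d(\zeta(s),\eta(s))\le e^\Lambda\rho$. So $\zeta$ is an $H$-arc, by (6) and Lemma 8(b). By (5) and (6), $d(\gamma(s),\zeta(s))\le(t/3)^N$. Thus $\gamma$ and $\zeta$ form an $N$-relay from $x$ to $z$.

The whole box therefore lies in $\mathrm{Rel}_N(Y)$, and hence in $Y$. In particular $z_0\in Y$. Start at $z_0$, follow $\eta$ to $y$ using Lemma 9(a), and continue with the remaining steps. This walk ends at $y^*$ and is shorter by at least $2t/3$. The claim is proved.

Now take an $H$-arc starting in $W(Y)$, and a walk from $Y$ to its starting point. By Lemma 9(a), we can extend the walk along the arc until the arc ends or the duration reaches $\tau$. In the second case we shorten the walk by the claim and continue. Each shortening lets us advance by a further $2\tau/(3M)$, so the process ends. Hence the endpoint of the arc lies in $W(Y)$. The same applies to every initial piece of the arc. ∎

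## 5. Existence of SAI in the Simple Case

We begin with systems that have one mode and no jumps.

### 5.1 Necessary and Sufficient Condition

**Theorem 10 (Criterion Theorem).** A PDS with a bounded domain has an SAI avoiding $U$ if and only if it is robustly safe in some blow-up. More precisely:

1. Every SAI contains $\mathrm{Rel}_N(\Xi)$ for some blow-up and some $N$.
2. For every blow-up and every $N$, the set $\mathrm{Rel}_N(\Xi)$ contains an SAI.

*Proof.* The first statement follows from Theorem 5. For the second, apply Theorem 6. Let $Y$ be the union of $\Xi$ and all boxes contained in $\mathrm{Rel}_N(\Xi)$. Then $Y$ is semi-algebraic, and $\mathrm{Rel}_N(Y)=\mathrm{Rel}_N(\Xi)$. So $W(Y)$ is an SAI contained in $\mathrm{Rel}_N(\Xi)$. ∎

By Remarks 3 and 4 of Section 3.2, the criterion retains very little of a polynomial $p$ occurring in an SAI. Only the ideal generated by its Lie derivatives matters. Even that is irrelevant unless $p$ vanishes identically on a trajectory meeting $\overline H$.

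When the domain imposes no constraint and $\Xi$ does not touch $U$, the criterion takes a classical form. By Section 2.1, the next theorem covers $H=\mathbb R^n$ as well, with closures taken on the sphere.

**Theorem 11 (Barrier Theorem).** Let $H$ be bounded and invariant under the flow in both time directions, and suppose that $\overline\Xi\cap\overline U=\emptyset$. Then an SAI avoiding $U$ exists if and only if there are a blow-up and a polynomial $b$ such that
$$b>0\text{ on }X_\Xi,\qquad b<0\text{ on }X_U,\qquad\langle\nabla b,F\rangle>0\text{ on }X_H\cap\{b=0\}.\tag{7}$$
Here $X_S$ denotes the closure of the lift of $S$.

*Proof.* Given $b$, the set $\{x\in H:b(\hat x)>0\}$ is an SAI avoiding $U$.

Conversely, let $P\subseteq H$ be an SAI avoiding $U$, and blow up the tuples $v_p$ of its defining polynomials. The flow $\psi_t$ of $F$ is complete on the compact invariant set $X_H$. The set $X_+=X_P$ is forward invariant, the set $X_-=X_{H\setminus P}$ is backward invariant, and together they cover $X_H$. Moreover,
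$$\psi_t(X_+)\cap X_-=\emptyset\qquad(t>0).\tag{8}$$
Otherwise there would be solutions in $P$ and in $H\setminus P$ that are arbitrarily $d$-close on $[0,t]$, contrary to Theorem 4.

Put
$$Z_+=\psi_{[0,1]}(X_\Xi)\cup\psi_1(X_+),\qquad Z_-=\psi_{[-1,0]}(X_U)\cup\psi_{-1}(X_-).$$
These sets are compact, and they are forward and backward invariant respectively. They are disjoint, by (8) and because $X_\Xi\cap X_U=\emptyset$. If $z\in X_H$ lies in neither, then $\psi_1(z)\in X_+$ and $\psi_{-1}(z)\in X_-$. Hence $\psi_2(z)\in Z_+$ and $\psi_{-2}(z)\in Z_-$.

Choose smooth functions $\alpha,\beta\ge0$ with zero sets $Z_+$ and $Z_-$ respectively. Near $X_H$, define
$$b_0(z)=\int_{-2}^0\beta(\psi_t(z))\,dt-\int_0^2\alpha(\psi_t(z))\,dt.$$
Then $b_0>0$ on $Z_+$ and $b_0<0$ on $Z_-$. On the rest of $X_H$ we have $\langle\nabla b_0,F\rangle=\alpha+\beta>0$. So $b_0$ satisfies (7). By compactness, so does any polynomial that is sufficiently $C^1$-close to $b_0$ on $X_H$. ∎

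### 5.2 Interpolation

Every invariant that proves safety separates the reachable states from the states that lead to failure. We now give conditions under which a separator that is *not* inductive is already enough.

**Theorem 12 (Interpolation Theorem).** Let $H$ be bounded. Let $R\supseteq\Xi$ and $B\supseteq U$ be arbitrary subsets of $\mathbb R^n$, with $R$ forward invariant and $B$ backward invariant under the flow of $f$ on all of $\mathbb R^n$. Suppose that

1. some semi-algebraic set $S$ contains $R$ and is disjoint from $B$, and
2. for some $T_0$, no solution stays outside $R\cup B$ for a time $T_0$.

Then $(H,f,\Xi)$ has an SAI avoiding $U$.

*Proof.* Blow up the tuples $v_p$ of the polynomials defining $S$. Let $K$ be a closed ball containing the $1$-neighbourhood of $H$, and take $c$ and $m$ from Theorem 4. Put $\theta=T_0+1$. By Theorem 10, it suffices to exclude $N$-relays from $\Xi$ to $U$ for large $N$.

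Suppose that $\gamma_0,\dots,\gamma_r$ is such a relay, of duration $T$. Let $i(t)$ be the number of windows with $a_i<t$. Then $\gamma_{i(t)}$ is defined at $t$.

Take $0\le t\le t'\le\min(t+\theta,T)$, and put $i=i(t)$ and $j=i(t')$. Let $\delta$ be the largest of $\delta_{i+1},\dots,\delta_j$, with $\delta=0$ if $i=j$. We claim that, for large $N$, both $\gamma_i$ and $\gamma_j$ extend to solutions $[t,t']\to K$ with
$$d(\gamma_i,\gamma_j)\le C\delta^{N-1}\quad\text{on }[t,t'],\tag{9}$$
where $C$ is independent of $N$ and of the relay.

To see this, extend $F|_{\hat K}$ to a globally $\Lambda$-Lipschitz field, and let $\xi_l$ be the complete solution extending the lift of $\gamma_l$. For $i<l\le j$ we have $|\xi_{l-1}-\xi_l|\le e^{\Lambda\theta}\delta_l^N$ on $[t,t']$. These $\delta_l$ sum to at most $\theta+1$. So $\xi_i,\dots,\xi_j$ are within $C\delta^{N-1}\le C2^{1-N}$ of each other on $[t,t']$. At each time, one of them is the lift of a point of $H$. For large $N$ their projections to $\mathbb R^n$ therefore stay in the interior of $K$, and they are lifts of true solutions. This proves (9).

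Next we show that $\gamma_{i(t)}(t)\in R$ whenever $t\le T$ is a multiple of $\theta$. This holds for $t=0$. Assume it for $t$, and let $t'=t+\theta\le T$. The solution $\gamma_i$ stays in $R\subseteq S$ on $[t,t']$. Apply Theorem 4 to it on $[t,t+1]$. If $C2^{1-N}<c$, then (9) shows that $\gamma_j$ is in $S$, and hence outside $B$, at some time in that interval. Since $B$ is backward invariant, $\gamma_j$ remains outside $B$ until $t'$. By hypothesis 2 it meets $R$, and so $\gamma_j(t')\in R$.

Finally, let $t$ be the last multiple of $\theta$ in $[0,T]$, and take $t'=T$, so that $j=r$. On $[t,T]$ the solution $\gamma_i$ lies in $R$, while $\gamma_r$ lies in $B$. Thus $i<r$. The longest of the windows $i+1,\dots,r$ lies in $[t,T]$ and has length $\delta\le\frac12$. For large $N$ we have $C\delta^{N-1}<c\delta^m$ for all such $\delta$. Then (9) and Theorem 4 put $\gamma_r$ in $S$ at some time in this window. This contradicts $S\cap B=\emptyset$. ∎

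**Corollary 13.** Let $\Xi_0,U_0\subseteq\mathbb R^n$ be semi-algebraic, with $\Xi_0$ bounded. Suppose that all solutions starting in $\overline{\Xi_0}$ exist on $[0,T]$. Add a clock $s$, and consider the PDS
$$\big([0,T]\times\mathbb R^n,\ (1,f),\ \{0\}\times\Xi_0\big),\qquad U=[0,T]\times U_0.$$
Let $R$ be its reachable set, and let $B$ be the set of its states from which $U$ is reachable. Then an SAI avoiding $U$ exists if and only if some semi-algebraic set contains $R$ and is disjoint from $B$.

*Proof.* An SAI avoiding $U$ is such a set. Conversely, let $S$ be one. Choose an open ball $D$ containing all solutions from $\overline{\Xi_0}$ over $[0,T]$. By continuous dependence, the compact set $\overline R$ has a semi-algebraic neighbourhood $O$ such that solutions starting in $O\cap\{0\le s\le T\}$ remain in $D$ until $s=T$. Put
$$H'=[0,T]\times\overline D,\qquad U'=(U\cap H')\cup([0,T]\times\partial D).$$
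Let $R'=R\cup\{s>T\}$. Let $B'$ consist of $\{s<0\}$ and all states from which $U'$ is reachable. These two sets are separated by
$$\{s>T\}\cup(S\cap O\cap\{s\ge0\}),$$
and no solution avoids both for a time $T+1$.

Theorem 12 gives an SAI $P\subseteq H'$ for the domain $H'$ that avoids $U'$. A solution starting in $P$ cannot reach $\partial D$ while $s\le T$. So $P$ is also an SAI for the original domain. ∎

## 6. General Case

A *polynomial hybrid system* has finitely many modes $q$. Each mode has a PDS $(H_q,f_q,\Xi_q)$ and an unsafe set $U_q$. There are finitely many edges, and an edge $e$ from $q$ to $q'$ carries a semi-algebraic jump relation $J_e\subseteq H_q\times H_{q'}$.

An SAI of the hybrid system is a family of SAIs $P_q$ such that $J_e(P_q)\subseteq P_{q'}$ for every edge. It *proves safety* if each $P_q$ avoids $U_q$.

Choose a blow-up for each mode. An *$N$-run* starts in an initial set and alternates $N$-relays with exact jumps. The system is *robustly safe* in these blow-ups if, for some $N$, no $N$-run ends in an unsafe set.

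**Definition 14.** Two consecutive edges $e,e'$ are *apart* if the range of $J_e$ and the domain of $J_{e'}$ have disjoint closures. The system is *structurally non-Zeno* if every closed sequence of consecutive edges $e_1,\dots,e_l,e_{l+1}=e_1$ contains a pair $e_i,e_{i+1}$ that is apart.

For example, this holds if a clock enforces a minimum dwell time between jumps.

**Theorem 15 (Main Result).** A structurally non-Zeno polynomial hybrid system with bounded domains has an SAI proving safety if and only if it is robustly safe in some choice of blow-ups.

*Proof.* "⇒" Apply Theorem 5 in each mode, and take the largest $N$. The SAI is then preserved by $N$-relays and by jumps, so no $N$-run leaves it.

"⇐" Let $\mathrm{Run}_q$ be the set of endpoints of $N$-runs in mode $q$, where $N$ is chosen so that $\mathrm{Run}_q\cap U_q=\emptyset$ for all $q$. Since the domains are bounded, there is $\varepsilon>0$ such that the two closures in Definition 14 are at distance at least $\varepsilon$ whenever they are disjoint. Apply Theorem 6 in each mode with this $\varepsilon$, obtaining relations $W_q$ and boxes.

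Let $Y_q^0$ be the union of $\Xi_q$ and all boxes contained in $\mathrm{Run}_q$. Define
$$Y_{q'}^{j+1}=\bigcup_{e:\,q\to q'}J_e\big(W_q(Y_q^j)\big),\qquad Y_q=\bigcup_{j\ge0}Y_q^j,\qquad P_q=W_q(Y_q).$$
By induction, each $Y_q^j$ is a semi-algebraic subset of $\mathrm{Run}_q$. Hence $\Xi_q\subseteq P_q\subseteq\mathrm{Run}_q$, and $P_q$ avoids $U_q$. The family $(P_q)$ is closed under jumps by construction.

Every box contained in $\mathrm{Rel}_N(Y_q)$ is contained in $\mathrm{Run}_q$, and so in $Y_q^0$. By property 2 of Theorem 6, $P_q$ is closed under $H_q$-arcs.

It remains to show that the union defining $Y_q$ is finite. A point of $Y_q^j$ is reached through $j$ consecutive edges. Between two of these jumps the state moves by less than $\varepsilon$, so no consecutive pair of the edges is apart. If $j$ exceeds the number of edges of the system, some edge repeats, contrary to Definition 14. Thus $Y_q^j=\emptyset$ for all such $j$, and $P_q$ is semi-algebraic. ∎

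Call a trajectory *Zariski dense* if no nonzero polynomial vanishes on it.

**Corollary 16.** In the setting of Theorem 15, suppose that in each mode every trajectory meeting $\overline{H_q}$ is Zariski dense. Then an SAI proving safety exists if and only if the system is robustly safe for the Euclidean distance.

*Proof.* An invariant tuple that vanishes at a point vanishes on the whole trajectory through it. So every invariant tuple is identically zero or has no zero in $\overline{H_q}$. By Remark 4 of Section 3.2, all of them can be dropped. ∎

**Remarks.**

1. Jaoui [7] proved that a polynomial vector field of degree at least $2$, in dimension at least $2$, with algebraically independent coefficients is strongly minimal. In particular, it has no proper invariant subvariety of positive dimension. For such fields, Corollary 16 applies whenever the closures of the domains contain no equilibrium.
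2. The direction "⇒" of Theorem 15 does not use Definition 14, but "⇐" fails without it. Take $H=\{0\}\times S^1$ and $f=(1,0,0)$, so that all relays are trivial. Let the jump be an irrational rotation of $S^1$, let $\Xi$ be a point, and let $U$ be a point outside its orbit. This system is robustly safe. But an SAI contains infinitely many points of the circle, hence an arc, and hence the whole circle.

## 7. Case Study

### 7.1 A Hybrid System That Needs a Blow-up

Consider the Airy equation with a clock,
$$\dot s=1,\qquad\dot y_1=y_2,\qquad\dot y_2=sy_1,\qquad H=[0,1]\times[-3,3]^2.$$
From a state $(1,y)$ with $y_1>0$, the system may jump to any state $(0,ay)\in H$ with $a>0$ and $ay_1\le1$. It is structurally non-Zeno. For $\lambda\in\mathbb R$, let
$$\Xi=\{s=0,\ 0<y_1\le1,\ y_2=0\},\qquad U_\lambda=H\cap\{s=1,\ y_1>0,\ y_2=\lambda y_1\}.$$

The slope $\mu=y_2/y_1$ obeys $\dot\mu=s-\mu^2$ and is unchanged by jumps. Let $\Phi$ send the slope at $s=0$ to the slope at $s=1$. It maps $[0,1]$ into itself, and $\Phi'=\exp(-2\int_0^1\mu\,ds)$. So $\Phi$ is an increasing contraction on a neighbourhood of $[0,1]$. The numbers $\lambda_j=\Phi^j(0)$, $j\ge1$, increase strictly to a fixed point $\lambda_\infty$. The system is safe exactly when $\lambda$ is none of the $\lambda_j$.

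*An SAI proving safety exists exactly when $\lambda\notin\{\lambda_1,\lambda_2,\dots\}\cup\{\lambda_\infty\}$.*

For the Euclidean distance the system is never robustly safe. Solutions leaving $\Xi$ and solutions reaching $U_\lambda$ both run arbitrarily close to the axis $y=0$.

Now blow up $v=(y_1,y_2)$. The pair $(s,\sigma_v)$ evolves autonomously. In a relay of duration $T$, its switches add up to at most $2^{1-N}T$. Since $s\in[0,1]$, we have $T\le2$ for $N\ge2$. By Gronwall's inequality, a relay from $s=0$ to $s=1$ acts on slopes near $[0,1]$ as $\Phi$, up to an error $O(2^{-N})$. Since $\Phi$ is a contraction, the slope after $j$ rounds is $\lambda_j+O(2^{-N})$, uniformly in $j$. So Theorem 15 gives an SAI whenever $\lambda$ is outside the closure of $\{\lambda_j\}$.

For $\lambda=\lambda_\infty$, let $\gamma^*$ be the solution from $(0,1,\lambda_\infty)$. It ends in $U_\lambda$. The differential Galois group of the Airy equation is $\mathrm{SL}_2$ [15], which acts transitively on nonzero solutions. Hence $\gamma^*$ is Zariski dense, and every map $\sigma_v$ is continuous near it. The reachable solutions from $(0,1,\lambda_j)$ therefore converge to $\gamma^*$ in *every* blow-up. One window then gives an $N$-run to $U_\lambda$, for every $N$. So the system is safe for $\lambda=\lambda_\infty$, but no SAI proves it.

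### 7.2 A Conservative System without an SAI

The Lotka–Volterra system
$$\dot x=x(1-y),\qquad\dot y=y(x-1)$$
conserves $xye^{-x-y}$. Its nonconstant orbits in the positive quadrant are cycles around $(1,1)$. Each is Zariski dense, since otherwise $e^{x+y}$ would be an algebraic function of the nonconstant quantity $x+y$.

Let $\Xi=\{(2,1)\}$ and $U=\{(3,1)\}$. Let $H$ be a compact semi-algebraic subset of the open quadrant that contains the closed annulus between their cycles and omits $(1,1)$. The system is safe. But for every $N$, a Euclidean relay crosses the annulus by passing to a nearby cycle on each turn. By Corollary 16, no SAI avoids $U$.

The two cycles are disjoint compact sets, so a semi-algebraic set separates them. Hypothesis 2 of Theorem 12 therefore cannot be omitted.

## 8. Conclusions

We have characterized the safety problems that semi-algebraic invariants can solve. The characterization covers all polynomial dynamical systems, after compactification where necessary, and all structurally non-Zeno hybrid systems with bounded domains. The only algebraic information that such a proof needs about the flow is a finite family of ideals closed under the Lie derivative. Everything else is robustness.

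Two questions remain. The first is to find classes of vector fields for which the relevant ideals can be computed, so that the criterion reduces to a robustness question about one explicit system. The second is to treat hybrid systems that can jump repeatedly without flowing, where the algebraic structure of the jumps must play a part.
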